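\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Bounded Joint Choice in Epistemic Xstit: A Counterexample and a Short Proof of Two Corrected Completeness Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded Joint Choice in Epistemic Xstit}
\institute{}
\maketitle

\begin{abstract}
Ram\'irez Abarca and Broersen state that their proof system $\Lambda_n$ for epistemic Xstit is sound and complete for Kripke-exstit $n$-models, where joint choices are intersections of individual choices and each moment has at most $n$ of them. This is true for $n=1$, but we show that completeness fails for every $n\geq 2$. We then give a short proof of two corrected statements. With at least two agents, $\Lambda_n$ is sound and strongly complete if joint choices that guarantee the same formulas are counted as one. With any finite non-empty set of agents, $\Lambda_n$ plus one axiom is sound and strongly complete for the $n$-models as originally defined. Both results come from a single construction on the canonical model, which replaces the two model transformations of the original argument.
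\end{abstract}

\section{Introduction}

In stit theory, a choice of the grand coalition is the intersection of one choice for each agent. Canonical models deliver less: they are only \emph{super-additive}, in that a joint choice may be properly included in such an intersection. Schwarzentruber \cite{schw} and Lorini \cite{lorini} close this gap for their logics by making labelled copies of worlds, and Ciuni \& Lorini \cite{ciuni} discuss the two kinds of frames further. Ram\'irez Abarca \& Broersen \cite{source} adapt the method to a logic with knowledge, `next' and `last' operators. Their system $\Lambda_n$ also contains a version, for the grand coalition, of Xu's axiom bounding the number of choices (see \cite{belnap}). Their main theorem \cite[Proposition~2]{source} says that $\Lambda_n$ is sound and complete for Kripke-exstit $n$-models.

That statement cannot be proved as it stands, because it is false for $n\geq 2$.\footnote{We refer throughout to the arXiv version of \cite{source}. We know of no earlier correction, but have not compared that version with the later thesis \cite{thesis}.} Our aims are therefore (1) to refute it, and (2) to prove in a simpler way what should take its place. The refutation shows that for $n\geq 2$ \emph{no} class of Kripke-exstit frames has $\Lambda_n$ as its logic. We give two repairs. The first keeps $\Lambda_n$ and counts joint choices up to what they guarantee; it needs at least two agents. The second keeps the $n$-models and adds an axiom.

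The argument of \cite{source} builds a canonical model, unravels it into ascending and descending sequences, and then labels the worlds on each time line with vectors of numbers. We keep the idea of labels, but index them by the \emph{integers} instead of by worlds. Loops in time then do no harm, so the unraveling disappears, and two pasts can be compared position by position. We also separate time from the combinatorics of a single moment. As a result, one observation yields independence of agency, uniformity, and the back conditions for $\Box$, $[\alpha]$ and $[Ags]$, for each of which \cite{source} builds a labelling.

Section~\ref{sec:example} explains the obstacle and fixes the semantics. Section~\ref{sec:tables} contains the construction. Section~\ref{sec:ax} presents the proof systems, the counterexample and the corrected theorem, whose proof is finished in the Appendix. From the literature we use only textbook facts about canonical models and bounded morphisms \cite{brv}.

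\section{An Example with Two Joint Choices}\label{sec:example}

\begin{example}\label{ex:coins}
Two agents each show a coin, and all that matters is whether the coins match ($c$) or differ ($d$):
\[
\begin{array}{c|cc}
 & \ \text{heads}\ & \ \text{tails}\ \\ \hline
\text{heads}\ & c & d\\
\text{tails}\ & d & c
\end{array}
\]
Together the agents can settle the outcome, while neither can exclude an outcome alone. If we record only outcomes, there are two joint choices, $c$ and $d$, and each agent has one vacuous choice. In the matrix, where joint choices are intersections, there are four. Two intersections would not do: by independence only one agent would then have a real choice, and that agent would settle the outcome alone.
\end{example}

Throughout, $Ags$ is a finite non-empty set of agents, $P$ is a countably infinite set of propositional letters, and $n\geq 1$.

\begin{definition}[Syntax]
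With $p\in P$ and $\alpha\in Ags$, the formulas are given by
\[
\phi ::= p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid X\phi\mid Y\phi\mid[\alpha]\phi\mid[Ags]\phi\mid K_\alpha\phi .
\]
The duals of $\Box$ and $[\alpha]$ are written $\Diamond$ and $\langle\alpha\rangle$.
\end{definition}

\begin{definition}[Frames]\label{def:frames}
A \emph{super-additive frame} consists of a non-empty set $W$, a bijection $w\mapsto w^{+1}$ of $W$ with iterates $w^t$ $(t\in\mathbb Z)$, and equivalence relations $R_\Box$, $R_{Ags}$, $R_\alpha$, $\approx_\alpha$ $(\alpha\in Ags)$ on $W$. The classes of $R_\Box$, $R_\alpha$ and $R_{Ags}$ are called \emph{moments}, \emph{choices of $\alpha$} and \emph{joint choices}, and $\overline w$ is the moment of $w$. We require:
\begin{description}
\item[$(\mathtt{SET})$] $R_{Ags}\subseteq R_\alpha\subseteq R_\Box$ for every $\alpha$.
\item[$(\mathtt{IA})$] Choices within one moment, one for each agent, always intersect.
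\item[$(\mathtt{NC})$] If $wR_\Box v$, then $w^{-1}R_{Ags}v^{-1}$.
\item[$(\mathtt{NoF})$] If $w\approx_\alpha v$, then $w^{-1}\approx_\alpha v^{-1}$.
\item[$(\mathtt{Unif})$] If $w\approx_\alpha v$ and $wR_\Box w'$, then $w'\approx_\alpha v'$ for some $v'\in\overline v$.
\end{description}
It is a \emph{Kripke-exstit frame} if $R_{Ags}=\bigcap_\alpha R_\alpha$. A frame of either kind is an \emph{$n$-frame} if each moment includes at most $n$ joint choices (and hence at most $n$ choices of each agent).
\end{definition}

These are the frames of \cite[Appendix~A]{source}, where the bijection and its inverse appear as relations $R_X$ and $R_Y$. In place of $(\mathtt{NC})$, that paper has three conditions: $w^{+1}R_\Box v$ implies $wR_\Box v^{-1}$; and, for $R=R_\alpha$ and for $R=R_{Ags}$, $wRu$ and $u^{+1}R_\Box v$ imply $wRv^{-1}$. The last of them, with $u=w$, is $(\mathtt{NC})$. Conversely, $(\mathtt{NC})$ gives all three by $(\mathtt{SET})$ and transitivity.

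\begin{definition}[Models]
A \emph{model} (an \emph{$n$-model}) is a frame (an $n$-frame) with a valuation $\mathcal V:P\to 2^W$. The formulas $X\phi$ and $Y\phi$ hold at $w$ iff $\phi$ holds at $w^{+1}$ and at $w^{-1}$, respectively. The operators $\Box$, $[\alpha]$, $[Ags]$, $K_\alpha$ are the boxes of $R_\Box$, $R_\alpha$, $R_{Ags}$, $\approx_\alpha$.

A joint choice \emph{guarantees} the formulas that hold at all its worlds. A model is a \emph{weak $n$-model} if among any $n+1$ distinct joint choices in a moment there are two that guarantee the same formulas.
\end{definition}

Every $n$-model is a weak $n$-model.

\section{Moments and Their Tables}\label{sec:tables}

The matrix in Example~\ref{ex:coins} presents a super-additive moment as a game in normal form. We give such presentations a name.

\begin{definition}[Tables]
A \emph{table} for a moment $m$ consists of non-empty sets $A_\alpha$ $(\alpha\in Ags)$ and a map $g$ from $\prod_\alpha A_\alpha$ onto the set of joint choices in $m$, such that for all $\alpha\in Ags$ and $a\in A_\alpha$,
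\begin{equation}\label{eq:row}
\bigcup\{g(s): s_\alpha=a\}\ \text{ is a choice of }\alpha .
\end{equation}
The members of $\prod_\alpha A_\alpha$ are the \emph{profiles at $m$}, and their number is the \emph{size} of the table.
\end{definition}

In the terms of van Benthem et al.\ \cite{bbe}, a table is a game form whose basic powers are the given choices. Representation theorems for such powers with two agents are proved in \cite{bbe,chen}. Evaluating stit formulas along plays of a game is also a known idea (see Boudou \& Lorini \cite{boudou}). The next proposition says that tables, chosen separately for each moment, are all that a completeness proof has to supply.

Recall that a \emph{bounded morphism} $\pi:\mathcal M^*\to\mathcal M$ preserves the truth values of letters and satisfies two conditions for each relation $R$: if $xR^*y$, then $\pi(x)R\pi(y)$ (\emph{forth}); and if $\pi(x)Rv$, then $v=\pi(y)$ for some $y$ with $xR^*y$ (\emph{back}). Then $x$ and $\pi(x)$ satisfy the same formulas \cite[Section~2.1]{brv}.

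\begin{proposition}\label{prop:lift}
Let $\mathcal M$ be a super-additive model with a table for every moment. Then there are a Kripke-exstit model $\mathcal M^*$ and a surjective bounded morphism $\pi:\mathcal M^*\to\mathcal M$. If all the tables have size at most $N$, then $\mathcal M^*$ is an $N$-model.
\end{proposition}

\begin{proof}
After renaming, different moments have no profile in common, so we can write $g$ for all the maps. Let $W^*$ be the set of pairs $(w,\sigma)$, where $w\in W$ and $\sigma$ assigns a profile to each integer in such a way that
\[
w^t\in g(\sigma(t))\quad\text{for all }t\in\mathbb Z .
\]
Put $\pi(w,\sigma)=w$ and $\mathcal V^*(p)=\pi^{-1}[\mathcal V(p)]$. Every world lies in some $g(s)$, so $\pi$ is onto. The successor of $(w,\sigma)$ is $(w^{+1},\,t\mapsto\sigma(t+1))$, which defines a bijection of $W^*$. For $x=(w,\sigma)$ and $y=(v,\tau)$, put
\[
\begin{array}{lcl}
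xR^*_\Box y &\text{ iff }& wR_\Box v\text{ and }\sigma(t)=\tau(t)\text{ for all }t<0,\\[2pt]
xR^*_\alpha y &\text{ iff }& xR^*_\Box y\text{ and }\sigma(0)_\alpha=\tau(0)_\alpha,\\[2pt]
xR^*_{Ags}y &\text{ iff }& xR^*_\Box y\text{ and }\sigma(0)=\tau(0),\\[2pt]
x\approx^*_\alpha y &\text{ iff }& w\approx_\alpha v .
\end{array}
\]
These are equivalence relations, $(\mathtt{SET})$ holds, and $R^*_{Ags}=\bigcap_\alpha R^*_\alpha$. The moment of $x$ has at most one joint choice for each profile at $\overline w$, which gives the bound $N$. The observation that we need is the following.

\begin{quote}
$(\star)$ If $x=(w,\sigma)\in W^*$, $s$ is a profile at $\overline w$, and $v\in g(s)$, then there is $y=(v,\tau)\in W^*$ with $xR^*_\Box y$ and $\tau(0)=s$.
\end{quote}
Indeed, $wR_\Box v$, so repeated use of $(\mathtt{NC})$ and $(\mathtt{SET})$ gives $w^tR_{Ags}v^t$, and thus $v^t\in g(\sigma(t))$, for all $t<0$. Let $\tau(t)=\sigma(t)$ for $t<0$, let $\tau(0)=s$, and for $t>0$ let $\tau(t)$ be any profile with $v^t\in g(\tau(t))$.

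\emph{The map $\pi$ is a bounded morphism.} It commutes with the successor map and its inverse, which settles $X$ and $Y$. Forth holds by definition for $R_\Box$ and $\approx_\alpha$, by \eqref{eq:row} for $R_\alpha$, and for $R_{Ags}$ because $g(\sigma(0))$ is a single joint choice. Back holds for $\approx_\alpha$ because $\pi$ is onto. If $wR_\Box v$, then $v\in g(s)$ for some profile $s$ at $\overline w$. If $wR_\alpha v$, then by \eqref{eq:row} we can take $s_\alpha=\sigma(0)_\alpha$, and if $wR_{Ags}v$, we can take $s=\sigma(0)$. In all three cases $(\star)$ supplies the world required for back.

\emph{The remaining frame conditions hold.}
\begin{itemize}
\item $(\mathtt{IA})$ A choice of $\alpha$ in the moment of $x$ is specified by the $\alpha$-entry of the profile at position $0$. One choice for each agent thus specifies a profile $s$ at $\overline w$. For any $v\in g(s)$, the world $y$ from $(\star)$ lies in all these choices.
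\item $(\mathtt{NC})$ If $xR^*_\Box y$, then $w^{-1}R_\Box v^{-1}$, and $\sigma$ and $\tau$ agree at all $t\leq-1$. This says that $x^{-1}R^*_{Ags}y^{-1}$.
\item $(\mathtt{NoF})$ concerns first coordinates only and is inherited from $\mathcal M$.
\item $(\mathtt{Unif})$ Let $x\approx^*_\alpha y$ and $xR^*_\Box x'$. In $\mathcal M$ there is $v'\in\overline v$ with $\pi(x')\approx_\alpha v'$. Back for $R_\Box$ gives $y'$ with $yR^*_\Box y'$ and $\pi(y')=v'$, and then $x'\approx^*_\alpha y'$.\qed
\end{itemize}
\end{proof}

\section{Axiomatization}\label{sec:ax}

\begin{definition}[Proof system of \cite{source}]
The system $\Lambda_n$ is the least normal modal logic\footnote{The distribution axioms for $X$ and $Y$ are not listed in \cite{source}, but its proofs use them. Omitting them would not affect the underivability in Proposition~\ref{prop:false}.} that contains $\mathbf{S5}$ for $\Box$, $[\alpha]$, $[Ags]$ and $K_\alpha$, together with these schemata:
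\begin{align*}
&YX\phi\leftrightarrow\phi,\qquad XY\phi\leftrightarrow\phi &&(In)\\
&X\phi\leftrightarrow\neg X\neg\phi,\qquad Y\phi\leftrightarrow\neg Y\neg\phi &&(DET)\\
&\Box\phi\to[\alpha]\phi &&(SET)\\
&[\alpha]\phi\to[Ags]\phi &&(GA)\\
&[\alpha]X\phi\to[\alpha]X\Box\phi &&(NA)\\
&[Ags]X\phi\to[Ags]X\Box\phi &&(NAgs)\\
&\textstyle\bigwedge_{\alpha\in B}\Diamond[\alpha]\phi_\alpha\to\Diamond\bigwedge_{\alpha\in B}[\alpha]\phi_\alpha\quad(\emptyset\neq B\subseteq Ags) &&(IA)\\
&K_\alpha X\phi\to XK_\alpha\phi &&(NoF)\\
&\Diamond K_\alpha\phi\to K_\alpha\Diamond\phi &&(Unif)\\
&\textstyle\bigwedge_{k=1}^n\Diamond\bigl(\bigwedge_{i<k}\neg\phi_i\wedge[Ags]\phi_k\bigr)\to\bigvee_{k=1}^n\phi_k &&(AgsPC_n)
\end{align*}
\end{definition}

Both the counterexample and the missing axiom use the following formulas, where $p_1,\dots,p_{n-1}$ are distinct letters:
\[
\theta_i:=[Ags]p_i\wedge\bigwedge_{j<i}\neg[Ags]p_j\quad(1\leq i<n),\qquad
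\theta_n:=\bigwedge_{j<n}\neg[Ags]p_j .
\]
Exactly one $\theta_i$ holds at each world, and it is the same one throughout a joint choice. We call $i$ the \emph{color} of that joint choice.

\begin{proposition}[Incompleteness]\label{prop:false}
Let $n\geq 2$. The formula
\[
\delta_n:=\Bigl(\bigwedge_{i=1}^n\Diamond\theta_i\wedge\bigwedge_{\alpha\in Ags}\langle\alpha\rangle\theta_1\Bigr)\to\theta_1
\]
is valid in all Kripke-exstit $n$-models but is not a theorem of $\Lambda_n$. Moreover, there is no class of Kripke-exstit frames for which $\Lambda_n$ is sound and complete.
\end{proposition}

\begin{proof}
Suppose that the antecedent holds at $w$ in a Kripke-exstit $n$-model. All $n$ colors occur among the at most $n$ joint choices in $\overline w$, so exactly one of these, say $c$, has color $1$. For each $\alpha$, the choice of $\alpha$ containing $w$ meets $c$ and therefore includes it. The intersection of these choices is the joint choice containing $w$, which must then be $c$. So $\theta_1$ holds at $w$.

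Now take $W=\mathbb Z\times\{1,\dots,n\}$ with $(t,i)^{+1}=(t+1,i)$ and
\[
\begin{array}{lcl}
(t,i)R_\Box(t',j) &\text{ iff }& t=t'\text{ and }(t\leq 0\text{ or }i=j),\\[2pt]
(t,i)R_{Ags}(t',j) &\text{ iff }& t=t'\text{ and }(t<0\text{ or }i=j).
\end{array}
\]
Let every $R_\alpha$ be $R_\Box$, let every $\approx_\alpha$ be the identity, and put $\mathcal V(p_i)=\{(0,i)\}$. Condition $(\mathtt{NC})$ holds because $t\leq0$ implies $t-1<0$, and the other conditions are immediate. So this is a super-additive $n$-model, and all theorems of $\Lambda_n$ hold in it (Lemma~\ref{lem:sound}). But $\{(0,i)\}$ has color $i$ for each $i$, so $\delta_n$ fails at $(0,n)$.

Finally, if a moment of some frame includes distinct joint choices $c_1,\dots,c_{n+1}$, then $(AgsPC_n)$ fails in $c_{n+1}$ when each $\phi_k$ is a letter true exactly on $c_k$. Hence every Kripke-exstit frame that validates $\Lambda_n$ is an $n$-frame, and so validates $\delta_n$.\qed
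\end{proof}

The step that fails in \cite[Appendix~A.3]{source} is the claim that the last construction preserves the bound $n$. That construction attaches one of $n$ labels to each individual choice. With two agents and $n=2$, a moment with one choice per agent acquires four joint choices, as in Example~\ref{ex:coins}.

What $\Lambda_n$ does not express is that each moment has a table of size at most $n$. We express this by listing the possible tables, in the manner of Jankov--Fine formulas \cite[Section~3.4]{brv}.

\begin{definition}[Extended proof system]
For $I\subseteq\{1,\dots,n\}$ and $\triangle\in\{\Box,[\alpha]\}$, let
\[
\nabla_\triangle I:=\triangle\bigvee_{i\in I}\theta_i\ \wedge\ \bigwedge_{i\in I}\neg\triangle\neg\theta_i .
\]
This says that $I$ is exactly the set of colors in the current moment, or in the current choice of $\alpha$. An \emph{$n$-pattern} is a map $f:\prod_\alpha\{1,\dots,k_\alpha\}\to\{1,\dots,n\}$, where the $k_\alpha$ are positive integers with $\prod_\alpha k_\alpha\leq n$. There are finitely many $n$-patterns. Put
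\[
\chi_f:=\nabla_\Box(\operatorname{im}f)\wedge\bigwedge_{\alpha\in Ags}\ \bigwedge_{a=1}^{k_\alpha}\Diamond\nabla_{[\alpha]}\{f(s):s_\alpha=a\}.
\]
The axiom $(Tab_n)$ is the disjunction of the $\chi_f$ over all $n$-patterns $f$, and $\Lambda_n^+$ is the least normal modal logic containing $\Lambda_n$ and $(Tab_n)$.
\end{definition}

A system is \emph{strongly complete} for a class of models if every consistent set of formulas holds at some world of a model in the class.

\begin{proposition}[Corrected soundness and completeness]\label{prop:main}
Let $n\geq1$.
\begin{enumerate}
\item[(a)] $\Lambda_n$ is sound and strongly complete for super-additive $n$-models.
\item[(b)] If $|Ags|\geq2$, then $\Lambda_n$ is sound and strongly complete for Kripke-exstit weak $n$-models. Those with at most $n^{|Ags|+1}$ joint choices per moment suffice.
\item[(c)] $\Lambda_n^+$ is sound and strongly complete for Kripke-exstit $n$-models.
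\end{enumerate}
\end{proposition}

Item (a) is the first step of \cite{source}, and we prove it again. Super-additive $1$-models are Kripke-exstit models, so (a) contains the original statement for $n=1$. Items (b) and (c) are the two repairs. For $n\geq 2$ the assumption in (b) is necessary: with a single agent, $[Ags]p_1\to[\alpha]p_1$ holds in all Kripke-exstit models, but it fails at $(0,1)$ in the model of Proposition~\ref{prop:false}.

Both repairs are proved by applying Proposition~\ref{prop:lift} to a canonical model. For (b) the tables generalize Example~\ref{ex:coins}, and for (c) they are read off $(Tab_n)$. Appendix~\ref{app} gives the details.

\section{Conclusion}

The axiom $(AgsPC_n)$ limits the number of joint choices that formulas can tell apart, while independent agents may need more than $n$ profiles to produce those choices. For $n\geq2$ this breaks the completeness theorem of \cite{source}. Completeness is restored by counting as the axiom does, given at least two agents, or by adding $(Tab_n)$. In both cases time and knowledge are handled by Proposition~\ref{prop:lift}, and what remains is a question about one moment. Our results concern Kripke models; we do not address the transfer to branching discrete-time models conjectured in \cite{source}.

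\appendix

\section{Soundness and Completeness of $\Lambda_n$ and $\Lambda_n^+$}\label{app}

\begin{lemma}[Soundness]\label{lem:sound}
$\Lambda_n$ is sound for super-additive weak $n$-models, and $\Lambda_n^+$ is sound for Kripke-exstit $n$-models.
\end{lemma}

\begin{proof}
Modus Ponens and Necessitation preserve truth throughout a model, so it is enough to check all substitution instances of the axioms. For $\mathbf{S5}$, $(In)$, $(DET)$, $(SET)$, $(GA)$, $(IA)$, $(NoF)$ and $(Unif)$, this is immediate from Definition~\ref{def:frames}. For $(NA)$ and $(NAgs)$, it is immediate from the conditions stated after that definition.

Suppose that an instance of $(AgsPC_n)$ fails at $w_{n+1}$, and let $w_1,\dots,w_n$ witness its diamonds. Whenever $i<k\leq n+1$, the joint choice of $w_i$ guarantees $\phi_i$ and that of $w_k$ does not. This is impossible in a weak $n$-model.

For $(Tab_n)$, take a moment of a Kripke-exstit $n$-model and number the choices of each $\alpha$ in it $1,\dots,k_\alpha$. By $(\mathtt{IA})$ and $R_{Ags}=\bigcap_\alpha R_\alpha$, taking intersections is a bijection from $\prod_\alpha\{1,\dots,k_\alpha\}$ to the joint choices in the moment. Hence $\prod_\alpha k_\alpha\leq n$. If $f(s)$ is the color of the joint choice given by $s$, then $\chi_f$ holds throughout the moment. The valuation was arbitrary, so this covers substitution instances too.\qed
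\end{proof}

\subsection{Canonical Models}

Let $L$ be $\Lambda_n$ or $\Lambda_n^+$. The worlds of the canonical model $\mathcal M^L$ are the maximal $L$-consistent sets. The relation for an operator $\triangle$ links $w$ to $v$ iff $\{\phi:\triangle\phi\in w\}\subseteq v$. We use three standard facts \cite[Sections~4.2 and~4.3]{brv}: every consistent set extends to a world; a formula holds at a world iff it belongs to it; and the relation of an $\mathbf{S5}$ operator is an equivalence relation.

\begin{lemma}\label{lem:sep}
For distinct $R_{Ags}$-classes $c_1,\dots,c_k$ of $\mathcal M^L$, there are formulas $\phi_1,\dots,\phi_k$ such that $\phi_i$ is true throughout $c_i$ and false throughout each $c_j$ with $j\neq i$.
\end{lemma}

\begin{proof}
For $i\neq j$, take $w\in c_i$ and $v\in c_j$. As these are unrelated, there is $\psi_{ij}$ with $[Ags]\psi_{ij}\in w$ and $\psi_{ij}\notin v$. Put $\phi_i=\bigwedge_{j\neq i}[Ags]\psi_{ij}$.\qed
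\end{proof}

\begin{proposition}\label{prop:can}
$\mathcal M^L$ is a super-additive $n$-model.
\end{proposition}

\begin{proof}
By $(DET)$, the sets $w^{+1}=\{\phi:X\phi\in w\}$ and $w^{-1}=\{\phi:Y\phi\in w\}$ are maximal consistent, so they are the unique successors of $w$ for $X$ and $Y$. By $(In)$, the two maps are mutually inverse. Axioms $(SET)$ and $(GA)$ give $(\mathtt{SET})$.
\begin{itemize}
\item $(\mathtt{NC})$ Let $wR_\Box v$ and $[Ags]\phi\in w^{-1}$. Then $w^{-1}$ contains $[Ags]XY\phi$ by $(In)$, and so it contains $X\Box Y\phi$ by $(NAgs)$ and reflexivity. Hence $\Box Y\phi\in w$, $Y\phi\in v$, and $\phi\in v^{-1}$.
\item $(\mathtt{NoF})$ Let $w\approx_\alpha v$ and $K_\alpha\phi\in w^{-1}$. By $(In)$ and $(NoF)$, $XK_\alpha Y\phi\in w^{-1}$, and again $\phi\in v^{-1}$.
\item $(\mathtt{IA})$ Let the worlds $w_\alpha$ $(\alpha\in Ags)$ lie in one moment. We need the union of the sets $\{\phi:[\alpha]\phi\in w_\alpha\}$ to be consistent. Each is closed under conjunction, so it suffices to consider one formula $\phi_\alpha$ from each. All the $\Diamond[\alpha]\phi_\alpha$ hold in the moment, so by $(IA)$ and reflexivity some world satisfies $\bigwedge_\alpha\phi_\alpha$.
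\item $(\mathtt{Unif})$ Let $w\approx_\alpha v$ and $wR_\Box w'$. We need $\{\phi:K_\alpha\phi\in w'\}\cup\{\psi:\Box\psi\in v\}$ to be consistent, and again one $\phi$ and one $\psi$ suffice. We have $\Diamond K_\alpha\phi\in w$, so $K_\alpha\Diamond\phi\in w$ by $(Unif)$. Thus $\Diamond\phi\in v$, and therefore $\Diamond(\phi\wedge\psi)\in v$.
\end{itemize}
Finally, if a moment included distinct joint choices $c_1,\dots,c_{n+1}$, then $(AgsPC_n)$ would fail in $c_{n+1}$ for the formulas of Lemma~\ref{lem:sep}.\qed
\end{proof}

\subsection{Tables and Completeness}

The next lemma isolates the device of adding labels modulo $n$. We take it from \cite{source}, which credits its technique to \cite{schw,lorini}.

\begin{lemma}\label{lem:sum}
If $|Ags|\geq2$, then every moment $m$ of a super-additive $n$-model has a table of size at most $n^{|Ags|+1}$.
\end{lemma}

\begin{proof}
For each tuple $C=(C_\alpha)_{\alpha\in Ags}$ of individual choices in $m$, the set $\bigcap_\alpha C_\alpha$ is a non-empty union of at most $n$ joint choices. List these, allowing repetitions, as $e_C(k)$ with $k\in\mathbb Z/n\mathbb Z$. Let $A_\alpha$ consist of all pairs of a choice of $\alpha$ in $m$ and an element of $\mathbb Z/n\mathbb Z$, and put
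\[
g\bigl((C_\alpha,k_\alpha)_{\alpha\in Ags}\bigr)=e_C\Bigl(\sum_\alpha k_\alpha\Bigr).
\]
Fix the entry $(C_\alpha,k_\alpha)$ of one agent. All the resulting values of $g$ are included in $C_\alpha$. Conversely, every joint choice $c\subseteq C_\alpha$ is such a value: let the other agents take their choices that include $c$, and let one of them adjust the sum. This proves \eqref{eq:row} and shows that $g$ is onto. Different tuples $C$ have disjoint intersections, so there are at most $n$ tuples and at most $n\cdot n^{|Ags|}$ profiles.\qed
\end{proof}

\begin{lemma}\label{lem:tab}
Every moment $m$ of the canonical model of $\Lambda_n^+$ has a table of size at most $n$.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_k$ be the joint choices in $m$, so that $k\leq n$, and take $\phi_1,\dots,\phi_k$ from Lemma~\ref{lem:sep}. Substitute $\phi_i$ for $p_i$ whenever $i\leq\min(k,n-1)$. Under this substitution each $c_i$ has color $i$. By $(Tab_n)$, the instance of some $\chi_f$ holds at a world of $m$. Its first conjunct says that $\operatorname{im}f=\{1,\dots,k\}$, so $g(s):=c_{f(s)}$ is well defined and onto. Its other conjuncts say that $g$ satisfies \eqref{eq:row}.\qed
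\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
In all three items, soundness follows from Lemma~\ref{lem:sound}. A consistent set holds at a world of the canonical model, so Proposition~\ref{prop:can} gives (a).

For (b), apply Proposition~\ref{prop:lift} to the canonical model of $\Lambda_n$, with the tables of Lemma~\ref{lem:sum}. The result is a Kripke-exstit $n^{|Ags|+1}$-model in which every $\Lambda_n$-consistent set is satisfied. The map $\pi$ sends each moment into a moment and each joint choice into a joint choice. So among any $n+1$ joint choices in a moment, two are sent into the same joint choice. Since $\pi$ preserves the truth value of every formula $[Ags]\phi$, these two guarantee the same formulas. The model is therefore a weak $n$-model.

For (c), apply Proposition~\ref{prop:lift} to the canonical model of $\Lambda_n^+$, with the tables of Lemma~\ref{lem:tab}. The result is a Kripke-exstit $n$-model in which every $\Lambda_n^+$-consistent set is satisfied.\qed
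\end{proof}

\end{document}
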